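# A finite-sample multiple contrast procedure for factorial survival designs that rejects every detectable alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a multiple testing procedure for linear hypotheses on the hazards of a factorial design under arbitrary group-dependent right-censoring. Its family-wise error rate is at most $\alpha$ at every sample size, simultaneously over all contrast matrices. It is consistent against every alternative that any valid test can detect, and it attains the Bahadur bound at each of them. These alternatives are described by a polyhedral cone rather than by a rank condition. For hazards of smoothness $s$, the procedure adaptively attains the minimax separation rate up to logarithms. This rate is $n^{-2s/(4s+1)}$ if the hypothesis only equates groups, and $n^{-s/(2s+1)}$ for every other hypothesis, including main effects and interactions. Finally, with probability tending to one, the procedure makes every rejection made by the multiple kernel test of Ditzhaus, Fernández and Rivera, also under contiguous alternatives.

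## 1 Introduction

In a factorial survival study, questions about effects and interactions can be written as linear equations $\mathbf C\boldsymbol\Lambda=\mathbf 0$ on the vector of cumulative hazards. Several equations are usually examined together, the hazards need not be proportional, and follow-up ends at different times in different groups.

Asymptotic methods for factorial designs have been built on concordance probabilities (Dobler and Pauly, 2018), weighted Nelson–Aalen integrals (Ditzhaus, Janssen and Pauly, 2020) and restricted means (Munko et al., 2024). Our starting point is the multiple kernel test of Ditzhaus, Fernández and Rivera (2022), henceforth DFR. Their main result, Theorem 5, concerns a fixed finite list of hypotheses. It states that the family-wise error rate is asymptotically at most $\alpha$, and that violations are found if they occur while a certain design matrix has full rank. Three questions remain:

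1. Can the **error be controlled at each sample size**?
2. **Which alternatives can be detected?** DFR note that the rank condition discards data, and leave this for future work.
3. **How fast** can they be detected?

For two samples, ter Schure et al. (2024) and de Roos and Jacobs (2026) answer the first question with test martingales. The latter also find the optimal weight against a given alternative and prove consistency under regularity conditions. Ram and Ramdas (2026) obtain optimally growing e-processes for weakly compact null classes. Our null classes are not weakly compact, and we treat uncountably many at once.

Our first contribution is an exact description of the detectable alternatives. Because hazards are non-negative, a linear hypothesis can impose inequalities on the groups still at risk after other groups have left the study. Non-negativity was used for estimation in the additive model by Lu, Goeman and Putter (2020).

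Our second contribution is a penalised log-rank statistic that uses these inequalities. It has a tail bound that holds for all contrast matrices simultaneously, and it is Bahadur optimal without smoothness or positivity assumptions. It also attains the minimax exponent, which we determine for every contrast matrix. The two exponents that occur are known from Gaussian signal detection (Ingster and Suslina, 2003) and from testing positivity (Juditsky and Nemirovski, 2002; see also Blanchard, Carpentier and Gutzeit, 2018). We show that censoring can turn a linear hypothesis into a problem of the second kind, and we identify exactly when.

Our third contribution is a non-asymptotic error bound, uniform over all distributions, for a tapered and smoothed version of the DFR bootstrap. Combining the two statistics gives the main result, Theorem 4.

### 1.1 Structure of the Paper

Section 2 sets up the model and characterises the detectable alternatives. Section 3 studies the penalised statistic, and Section 4 the bootstrap. Section 5 contains the procedure and the main theorem. All proofs are in Appendix A.

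## 2 Framework and Notation

We observe $n\ge2$ i.i.d. triples $D_r=(T_r,\Delta_r,X_r)$. The label $X_r$ takes each value in $[k]=\{1,\dots,k\}$ with positive probability. Given $X_r=j$, the survival time has survival function $e^{-\Lambda_j}$, where $\Lambda_j$ is finite and continuous on $[0,\infty)$ and $\Lambda_j(0)=0$. It is conditionally independent of a censoring time, whose law on $(0,\infty)$ is arbitrary and may depend on $j$. The smaller of the two times is $T_r$, and $\Delta_r=1$ if it is the survival time. A *model* $P$ specifies the group probabilities, hazards and censoring laws.

We allow $\Lambda_j(\infty)<\infty$. Our impossibility statements about tests of a given level do not depend on this. Indeed, adding a common unit hazard after time $t_0$ preserves every hypothesis below, and its effect on the law of the sample vanishes as $t_0\to\infty$.

Let $N_j(t)$ count the observed events of group $j$ up to time $t$, and put
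$$Y_j(t)=\#\{r:X_r=j,\ T_r\ge t\},\qquad \eta_j(t)=P(X_1=j,\ T_1\ge t).$$
In the natural filtration $(\mathcal F_t)$, with labels known at time $0$, the processes $M_j=N_j-\int_0^\cdot Y_j\,d\Lambda_j$ are orthogonal square-integrable martingales with $d\langle M_j\rangle=Y_j\,d\Lambda_j$ (Andersen et al., 1993). Almost surely, no two events coincide.

Vectors and matrices are in bold. Inequalities and integer parts of vectors are taken coordinatewise. We write $d\boldsymbol\Lambda=\boldsymbol\lambda\,d\nu$, where $\nu=\sum_j\Lambda_j$ unless stated otherwise.

### 2.1 Factorial Designs and Detectable Alternatives

Each combination of factor levels is one of the $k$ groups. A contrast matrix is a non-zero matrix $\mathbf C$ with $k$ columns and $\mathbf C\mathbf 1=\mathbf 0$. Its null hypothesis is
$$H_0(\mathbf C):\ \mathbf C\boldsymbol\Lambda(t)=\mathbf 0\ \text{ for all }t\ge0.$$
Define the null cone and its polar by
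$$\mathcal N=\{\boldsymbol\mu\in[0,\infty)^k:\mathbf C\boldsymbol\mu=\mathbf 0\},\qquad \mathcal N^\circ=\{\mathbf c\in\mathbb R^k:\mathbf c^\top\boldsymbol\mu\le0\text{ for all }\boldsymbol\mu\in\mathcal N\}.$$
Decreasing the coordinates of a vector in $\mathcal N^\circ$ keeps it in $\mathcal N^\circ$. For $A\subseteq[k]$, let $\mathcal N_A$ be the projection of $\mathcal N$ onto the coordinates in $A$. It is a polyhedral cone, hence closed.

Let $A(t)=\{j:\eta_j(t)>0\}$. Put $\varphi(x,y)=x\log(x/y)-x+y$, with $\varphi(0,y)=y$ and $\varphi(x,0)=\infty$ for $x>0$. The information against $H_0(\mathbf C)$ is
$$I(P,\mathbf C)=\int_0^\infty\iota\,d\nu,\qquad \iota(t)=\min_{\boldsymbol\mu\in\mathcal N}\sum_{j\in A(t)}\eta_j(t)\,\varphi(\lambda_j(t),\mu_j).\tag{1}$$
By homogeneity, it does not depend on the dominating measure $\nu$.

**Proposition 1.**

1. $I(P,\mathbf C)=0$ if and only if some model satisfying $H_0(\mathbf C)$ gives the data the same law as $P$.
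2. If $a>I(P,\mathbf C)$, there is a model $P'$ satisfying $H_0(\mathbf C)$ such that every sequence of tests with $P'(\text{reject})\le e^{-na}$ has $P(\text{reject})\to0$.

We therefore call $P$ *detectable* if $I(P,\mathbf C)>0$. Part 2 is the bound of Stein and Bahadur (see Bahadur, 1967) for this problem.

Detectability differs from the rank condition of DFR in two ways. First, for $\mathbf C=(1,-1,0)$ their design matrix loses rank when follow-up of group 3 ends. Later differences between groups 1 and 2 are detectable but are discarded.

Second, consider the hypothesis of no interaction, $\Lambda_{11}+\Lambda_{22}=\Lambda_{12}+\Lambda_{21}$. Follow group $22$ until time 1 and the other groups until time 2. Let all hazard rates equal 1, except that group $11$ has rate $x>1$ after time 1. The null hypothesis would require rate $2-x$ in group $22$, so this alternative is detectable exactly when $x>2$. Events after time 1 contribute nothing to the statistic of DFR or to its bootstrap, so their test behaves as under the null for every $x$.

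In this example the design matrix has full rank until time 2. The consistency statement of DFR therefore needs an additional assumption. Its proof cancels the matrix $\operatorname{Diag}(\boldsymbol\eta(t))$, which is justified while all groups remain at risk. We do not use that statement.

## 3 A Penalised Log-rank Test-statistic

For an interval $B=(u,v]$ and $\mathbf c\in\mathbb R^k$, let
$$U_B(\mathbf c)=\mathbb 1\{\mathbf Y(v)+\mathbf c\ge\mathbf 0\}\prod_{r:\ \Delta_r=1,\ T_r\in B}\Big(1+\frac{c_{X_r}}{Y_{X_r}(T_r)}\Big).$$
To first order, its logarithm is a weighted log-rank statistic. Factors of this form go back to Thomas and Grunkemeier (1975). For $\mathbf c$ proportional to $(1,-1)$ they are those of de Roos and Jacobs (2026).

A *block* $\gamma=(J,m,\mathbf c,\mathbf c')$ consists of a non-empty interval $J=(u,v]$ with endpoints in the grid $\{0,1/n,2/n,\dots,n\}$, an integer $m\in[n^2]$, and two vectors in $\mathbb Z^k\cap[-n^2,n^2]^k$. Cut $J$ into $m$ equal bins $B$ and put
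$$U(\gamma)=\prod_B\frac{U_B(\mathbf c)+U_B(\mathbf c')}2.$$
With $\mathrm{pen}_n=(2k+3)\log(2n^2+1)$, our statistic is
$$\Psi_n(\mathbf C)=\max\sum_\gamma\big(\log U(\gamma)-\mathrm{pen}_n\big).$$
The maximum runs over all non-empty families of blocks whose intervals are disjoint and whose vectors lie in $\mathcal N^\circ$.

The penalty is a code length, as in Barron and Cover (1991). For fixed $k$, dynamic programming over the grid computes the maximum in time polynomial in $n$.

**Theorem 1.** For every model $P$, every $n\ge 2$ and every $x>0$,
$$P\big(\Psi_n(\mathbf C)\ge x\text{ for some contrast matrix }\mathbf C\text{ with }H_0(\mathbf C)\text{ true}\big)\le e^{-x}.$$
Moreover, $\Psi_n(\mathbf C)/n\to I(P,\mathbf C)$ in probability for every $P$ and $\mathbf C$.

### 3.1 Separation rates

Let $s,L>0$ and $\bar s=\lceil s\rceil$. Let $\mathcal P(s,L)$ be the class of models whose hazards have Lebesgue densities $\lambda_j\le L$ on $[0,1]$ satisfying
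$$|\lambda_j^{(\bar s-1)}(t)-\lambda_j^{(\bar s-1)}(t')|\le L|t-t'|^{s-\bar s+1}.$$
Group probabilities and censoring laws are unrestricted. We measure the distance from the null by the quadratic analogue of (1),
$$\rho(P,\mathbf C)^2=\int_0^1\min_{\boldsymbol\mu\in\mathcal N}\sum_j\eta_j(t)(\lambda_j(t)-\mu_j)^2\,dt .$$

Say that $\mathbf C$ is of *equality type* if its row space is spanned by differences $\mathbf e_j-\mathbf e_l$ of unit vectors. Dunnett and Tukey contrasts are of this type, as is the hypothesis that a factor has no effect at all. In crossed designs, the hypotheses of no main effect and of no interaction are not. Set
$$\kappa=\begin{cases}2s/(4s+1)&\text{if }\mathbf C\text{ is of equality type},\\ s/(2s+1)&\text{otherwise}.\end{cases}$$

**Theorem 2.** Fix $\mathbf C$, $s$, $L$ and $\alpha\in(0,1)$.

1. $P(\Psi_n(\mathbf C)\ge\log(n/\alpha))\to1$ uniformly over the $P\in\mathcal P(s,L)$ with $\rho(P,\mathbf C)\ge n^{-\kappa}(\log n)^2$.
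2. Every sequence of tests of level $\alpha$ on the null models in $\mathcal P(s,L)$ satisfies
$$\limsup_{n\to\infty}\ \inf\big\{P(\text{reject}):P\in\mathcal P(s,L),\ \rho(P,\mathbf C)\ge n^{-\kappa}(\log n)^{-3}\big\}\le\alpha.$$

## 4 A Smoothed Wild Bootstrap Scheme

We also want to keep the power of the kernel test against alternatives at distance $n^{-1/2}$, where a logarithmic penalty is too costly.

Fix contrast matrices $\mathbf C_1,\dots,\mathbf C_b$ and a bounded positive-definite kernel $K$ on $[0,\infty)\times[k]$, continuous in each argument and scaled so that $|K|\le1$. This covers the kernels of DFR. Its reproducing kernel Hilbert space $\mathcal H$ is separable. For a $k\times k$ matrix $\mathbf Q$, put
$$\Phi(t,j,\mathbf Q)=\sum_lQ_{lj}K((t,l),\cdot),\qquad\text{so that}\quad\|\Phi(t,j,\mathbf Q)\|\le\sqrt k\,\|\mathbf Q\|.$$
For $\mathbf y\in[0,\infty)^k$, let $\mathbf Q_i(\mathbf y)$ be the orthogonal projector onto $(\operatorname{Diag}(\mathbf y)\ker\mathbf C_i)^\perp$ if $\operatorname{Diag}(\mathbf y)$ is injective on $\ker\mathbf C_i$, and zero otherwise. The statistic of DFR is
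$$\Upsilon_n(\mathbf C_i)=\Big\|n^{-1/2}\sum_r\Delta_r\Phi\big(T_r,X_r,\mathbf Q_i(\mathbf Y(T_r))\big)\Big\|^2.\tag{2}$$

The matrix $\mathbf Q_i$ can jump when a risk set empties, so we taper it. Let $m_n=\lceil n^{3/4}\rceil$, let $\mathbf D(\mathbf y)=\operatorname{Diag}(\mathbb 1\{y_j>m_n\})$, and set
$$\chi(\mathbf y)=\min\Big(1,\ \min_j|y_j/m_n-1|\Big),\qquad\bar{\mathbf Q}_i(\mathbf y)=\chi(\mathbf y)\,\mathbf Q_i(\mathbf D(\mathbf y)\mathbf y)\,\mathbf D(\mathbf y).$$
Let $\Pi_n$ project onto the first $d_n=\lceil\log n\rceil$ elements of a fixed orthonormal basis of $\mathcal H$. Define
$$\zeta_{ri}=n^{-1/2}\Delta_r\,\Pi_n\Phi\big(T_r,X_r,\bar{\mathbf Q}_i(\mathbf Y(T_r))\big),$$
$$R_i=\Big(1+\big\|\textstyle\sum_r\zeta_{ri}\big\|^2\Big)^{1/2},\qquad\widetilde R_i=\Big(1+\big\|\textstyle\sum_rW_r\zeta_{ri}\big\|^2\Big)^{1/2}+\xi_i/d_n .$$
Here the $W_r$ are standard normal and the $\xi_i$ are Beta$(4,4)$, all independent of each other and of the data.

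Let $\widetilde q_i$ be the quantile function of $\widetilde R_i$ given the data. For $\alpha'\in(0,1)$, let $\widehat\beta$ be the largest $\beta$ such that
$$P\big(\widetilde R_i>\widetilde q_i(1-\beta)\text{ for some }i\in[b]\ \big|\ D_1,\dots,D_n\big)\le\alpha'.$$
It exists because the conditional marginals are continuous. Put $\widehat q_i(\alpha')=\widetilde q_i(1-\widehat\beta)$.

This is the balanced calibration of Beran (1988). The *DFR procedure* (their Algorithm 2) applies the same calibration at level $\alpha$ to (2), using $M$ draws of Rademacher weights and no smoothing.

**Theorem 3.** There is a numerical constant $c_0$ such that, with $\varepsilon_n=c_0b^6k^2n^{-1/7}$, for all $P$, $n\ge2$ and $\alpha'\in(0,1)$,
$$P\big(R_i>\widehat q_i(\alpha')\text{ for some }i\text{ with }H_0(\mathbf C_i)\text{ true}\big)\le\alpha'+\varepsilon_n .$$

To compare the two calibrations, we exclude degenerate limit laws. The proofs in DFR need this as well.

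**Condition 1.** $\mathbb E\|\Delta_1\Phi(T_1,X_1,\mathbf Q_i(\boldsymbol\eta(T_1)))\|^2>0$ for each $i\in[b]$.

**Proposition 2.** Let $P$ satisfy Condition 1, and let $\alpha'\to\alpha\in(0,1)$ and $M\to\infty$ as $n\to\infty$. If $I(P,\mathbf C_i)=0$, then with probability tending to one the DFR procedure rejects $H_0(\mathbf C_i)$ if and only if $R_i>\widehat q_i(\alpha')$.

## 5 Multiple Contrast Tests

The following procedure gives a decision for every contrast matrix, including matrices chosen after seeing the data.

---

**Algorithm 1: Simultaneous testing of all contrasts**

1. Choose $\alpha\in(0,1)$, a kernel $K$ and primary contrasts $\mathbf C_1,\dots,\mathbf C_b$.
2. Reject every $H_0(\mathbf C)$ with $\Psi_n(\mathbf C)\ge\log(n/\alpha)$.
3. Put $\alpha'=\alpha-\alpha/n-\varepsilon_n$. If $\alpha'>0$, also reject every $H_0(\mathbf C_i)$ with $R_i>\widehat q_i(\alpha')$.

---

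**Theorem 4.** Algorithm 1 has the following properties.

1. **Error control.** For every model and every $n\ge2$, the probability of rejecting at least one true hypothesis, among all contrast matrices, is at most $\alpha$.
2. **Maximal consistency and Bahadur optimality.** If $I(P,\mathbf C)>0$, then $H_0(\mathbf C)$ is rejected with probability tending to one. This holds for fixed $\alpha$, and also for $\alpha=e^{-na}$ with $0<a<I(P,\mathbf C)$. No test of the single hypothesis $H_0(\mathbf C)$ does better: its power is at most its level if $I(P,\mathbf C)=0$, and its power at level $e^{-na}$ tends to zero if $a>I(P,\mathbf C)$.
3. **Adaptive minimax rates.** For fixed $\alpha$ and all $\mathbf C,s,L$, the probability of rejecting $H_0(\mathbf C)$ tends to one uniformly over the $P\in\mathcal P(s,L)$ with $\rho(P,\mathbf C)\ge n^{-\kappa}(\log n)^2$. No level-$\alpha$ test achieves this with a larger exponent.
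4. **No asymptotic loss.** Fix $\alpha$, let $P$ satisfy Condition 1, and let $M\to\infty$ with $n$. With probability tending to one, Algorithm 1 rejects every hypothesis that the DFR procedure rejects. The same holds under any sequence of laws for the sample that is contiguous to its law under $P$.

Parts 1 and 2 strengthen the error and consistency assertions of Theorem 5 of DFR, the latter in its corrected form. Part 4 shows that none of the local power of their procedure is given up.

## 6 Conclusion

What censored data can reveal about a factorial hypothesis is determined by the projections of its null cone onto the groups at risk. Working with the polar cone removes the rank condition and yields one procedure with finite-sample error control, the optimal Bahadur exponent and the optimal minimax exponent.

These results are theoretical, and we have not optimised constants or run simulations. In particular, Step 3 of Algorithm 1 becomes active only at very large $n$. Running it with $\alpha'=\alpha$ preserves parts 2–4 of Theorem 4 and gives the uniform error bound $\alpha+\alpha/n+\varepsilon_n$. Theorem 2 leaves the logarithmic factors undetermined.

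## Appendix A. Deferred Proofs

### A.1 Preliminary Results

For a bounded predictable process $\mathbf h\ge-\mathbf 1$, define
$$\mathcal E_{(u,t]}(\mathbf h)=\exp\Big(-\sum_j\int_u^th_jY_j\,d\Lambda_j\Big)\prod_{r:\ \Delta_r=1,\ u<T_r\le t}\big(1+h_{X_r}(T_r)\big).$$
This is the Doléans-Dade exponential, which solves $d\mathcal E=\mathcal E_-\sum_jh_j\,dM_j$. It is bounded on bounded intervals, so it is a non-negative martingale in $t\ge u$ that starts at 1.

**Lemma 1.** If the measure $\mathbf c^\top d\boldsymbol\Lambda$ is non-positive and $B=(u,v]$, then $\mathbb E[U_B(\mathbf c)\mid\mathcal F_u]\le1$.

*Proof.* Take $h_j=c_j/Y_j$ when $Y_j>0$ and $\mathbf Y+\mathbf c\ge\mathbf 0$, and $h_j=0$ otherwise. If $\mathbf Y(v)+\mathbf c\ge\mathbf 0$, the same inequality holds throughout $B$. Then $h_jY_j\le c_j$ on $B$, because $Y_j=0$ forces $c_j\ge0$. Hence $U_B(\mathbf c)\le\mathcal E_B(\mathbf h)$. ∎

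### A.2 Proofs of Section 2

**Proof of Proposition 1.** The objective in (1) is lower semicontinuous and coercive on the closed set $\mathcal N_{A(t)}$, and finite at $\mathbf 1$. So the minimum is attained, and $\iota(t)=0$ exactly when $\boldsymbol\lambda_{A(t)}(t)\in\mathcal N_{A(t)}$.

Let $\boldsymbol\mu^1=\mathbf 1,\boldsymbol\mu^2,\dots$ be dense among the strictly positive elements of $\mathcal N$. Since $\mathcal N$ is stable under adding positive multiples of $\mathbf 1$, the minimum equals the infimum over this sequence. In particular, $\iota$ is measurable.

*Part 1.* The law of the data determines $\boldsymbol\eta$ and the measures $\eta_j\,d\Lambda_j=P(T_1\in dt,\Delta_1=1,X_1=j)$. It therefore determines $I$, which vanishes under the null.

Conversely, suppose $I=0$. By Carathéodory's theorem, each $\mathbf x\in\mathcal N_A$ is a non-negative combination of linearly independent projections of generators of $\mathcal N$. Lifting this combination gives a Borel map $\sigma_A:\mathcal N_A\to\mathcal N$ with $\sigma_A(\mathbf x)_A=\mathbf x$ and $|\sigma_A(\mathbf x)|\le\text{const}\cdot|\mathbf x|$.

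Keep the group probabilities and censoring laws, and set $d\boldsymbol\Lambda'=\sigma_{A(t)}(\boldsymbol\lambda_{A(t)}(t))\,d\nu$. This is a null model. It changes $d\Lambda_j$ only where $\eta_j=0$. As $\Lambda_j$ is finite, the censoring time of group $j$ almost surely precedes such times. So the law of the data is unchanged.

*Part 2.* The minimum over $\boldsymbol\mu^1,\dots,\boldsymbol\mu^l$ is at most 1 and decreases to $\iota$ as $l\to\infty$. Apply dominated convergence on each unit interval, with summable errors. This gives a Borel function $\boldsymbol\mu(t)$, taking finitely many of the values $\boldsymbol\mu^l$ on each bounded interval, such that
$$a':=\int\sum_j\eta_j\varphi(\lambda_j,\mu_j)\,d\nu<a.$$
Let $P'$ have hazards $\boldsymbol\mu\,d\nu$ and otherwise agree with $P$. The log-likelihood ratio of one observation is
$$\Delta\log(\lambda_X/\mu_X)(T)-\int_0^T(\lambda_X-\mu_X)\,d\nu.$$
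It is $P$-integrable, because $\int\eta_j\lambda_j\,d\nu\le1$ and $y/2\le\varphi(x,y)+x\log2$. Its mean is $a'$. For $a'<a''<a$, the law of large numbers and a change of measure give
$$P(\text{reject})\le e^{na''}P'(\text{reject})+o(1)\to0.\qquad∎$$

### A.3 Proofs of Section 3

#### A.3.1 Proof of Theorem 1

Call $\mathbf c$ *admissible at $t$* if $\eta_j(t)>0$ and $\eta_j(t)+c_j>0$ whenever $c_j\ne0$. In that case put
$$\psi(t,\mathbf c)=\sum_{j:\,c_j\ne0}\eta_j(t)\lambda_j(t)\log\big(1+c_j/\eta_j(t)\big).$$
A vector admissible at $t$ is admissible on $[0,t]$, and $\psi(\cdot,\mathbf c)$ is bounded there. The next lemma is a conic version of the duality between information projections and optimal bets (Grünwald, de Heide and Koolen, 2024).

**Lemma 2.** $\iota(t)\le\sup\{\psi(t,\mathbf c):\mathbf c\in\mathcal N^\circ\cap\mathbb Q^k\text{ admissible at }t\}$.

**Proof of Theorem 1.** *Tail bound.* Call a block *true* if both its vectors satisfy $\mathbf c^\top d\boldsymbol\Lambda\le0$. If $H_0(\mathbf C)$ holds, all blocks used in $\Psi_n(\mathbf C)$ are true. For true blocks with disjoint intervals, Lemma 1 and successive conditioning give $\mathbb E\prod_\gamma U(\gamma)\le1$.

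There are at most $e^{\mathrm{pen}_n}/2$ blocks. Hence the sum of $\prod_\gamma e^{-\mathrm{pen}_n}U(\gamma)$ over all such non-empty families has mean at most $\sum_{l\ge1}2^{-l}=1$. This sum dominates $e^{\Psi_n(\mathbf C)}$ for every true hypothesis. Markov's inequality gives the bound.

*Convergence.* For $a>I$, the tail bound and Proposition 1 give $P(\Psi_n\ge na)\to0$. A block with zero vectors shows that $\Psi_n\ge-\mathrm{pen}_n$. It remains to show that $\liminf\Psi_n/n\ge a$ almost surely when $0<a<I$.

By Lemma 2 and monotone convergence, there are finitely many $\mathbf c^l\in\mathcal N^\circ$ and disjoint Borel sets $S_l$ such that $\mathbf c^l$ is admissible on $S_l$, $\psi(\cdot,\mathbf c^l)\ge0$ there, and
$$\sum_l\int_{S_l}\psi(t,\mathbf c^l)\,d\nu>a.\tag{3}$$
The measure $\nu$ is locally finite and has no atoms. Keeping (3), we may therefore shrink each $S_l$ to a compact subset of $(0,\infty)$ such that $\mathbf c^l$ is admissible somewhere to its right. We then enlarge these sets to disjoint finite unions of intervals, adding arbitrarily little $\nu$-measure in a region where $\psi$ is bounded. After relabelling, (3) holds with disjoint intervals $S_l=(u_l,v_l]$ and with $\mathbf c^l$ admissible at $v_l$.

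Round $S_l$ inwards to a grid interval $J_l$, and let $\gamma_l=(J_l,1,\lfloor n\mathbf c^l\rfloor,\lfloor n\mathbf c^l\rfloor)$. For large $n$, these blocks are allowed in $\Psi_n(\mathbf C)$. Almost surely $\mathbf Y/n\to\boldsymbol\eta$ uniformly, so the indicators in $U(\gamma_l)$ eventually equal one. By the strong law,
$$\frac1n\log U(\gamma_l)\to\int_{S_l}\psi(t,\mathbf c^l)\,d\nu .$$
Since $\mathrm{pen}_n=o(n)$, the claim follows from (3). ∎

**Proof of Lemma 2.** Fix $t$, and let $\boldsymbol\mu$ attain the minimum in (1). For $j\in A(t)$ we have $\mu_j>0$ whenever $\lambda_j>0$. Put $c_j=\eta_j(\lambda_j/\mu_j-1)$ on $A(t)$, with $0/0=0$, and $c_j=0$ elsewhere. The gradient of the objective at $\boldsymbol\mu$ is $-\mathbf c$.

Minimality along $\boldsymbol\mu+\epsilon\boldsymbol\mu'$, for $\boldsymbol\mu'\in\mathcal N$, gives $\mathbf c\in\mathcal N^\circ$. Minimality along $(1\pm\epsilon)\boldsymbol\mu$ gives $\sum_j\eta_j(\lambda_j-\mu_j)=0$. The vector $(1-\epsilon)\mathbf c$ is admissible, and consequently
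$$\iota(t)=\sum_{j\in A(t):\,\lambda_j>0}\eta_j\lambda_j\log(\lambda_j/\mu_j)=\lim_{\epsilon\downarrow0}\psi(t,(1-\epsilon)\mathbf c).$$
Finally, decrease the non-zero coordinates of $(1-\epsilon)\mathbf c$ slightly to make them rational. ∎

#### A.3.2 Proof of Theorem 2

In this part $\ell=\log n$, hazard densities are taken with respect to Lebesgue measure, and implicit constants depend only on $\mathbf C,s,L$. Write $\eta_{\mathbf c}=\min_{j:c_j\ne0}\eta_j$. We need three lemmas. The first two use sign-compatible decompositions and vectors of minimal support, as in Rockafellar (1969).

**Lemma 3.** There is a finite set $\mathcal G\subset\mathcal N^\circ$ of vectors with $\|\mathbf c\|_\infty=1$ such that, for all $\boldsymbol\eta,\boldsymbol\lambda\ge\mathbf 0$,
$$\min_{\boldsymbol\mu\in\mathcal N}\sum_j\eta_j(\lambda_j-\mu_j)^2\lesssim\sum_{\mathbf c\in\mathcal G}\eta_{\mathbf c}\,(\mathbf c^\top\boldsymbol\lambda)_+^2 .$$
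If $\mathbf C$ is of equality type, we can take $\mathcal G=-\mathcal G$.

**Lemma 4.** If $\mathbf C$ is not of equality type, there are $A\subset[k]$ and $\boldsymbol\mu^0\in\mathcal N$, positive on $A$ and with entries at most $L/2$, such that $\operatorname{dist}(\boldsymbol\mu^0_A-x\mathbf 1_A,\mathcal N_A)\gtrsim x$ for all $x\ge0$.

**Lemma 5.** For each integer $d\ge1$ there are probability measures $\pi_0$ on $[0,1]$ and $\pi_1$ on $[-1,1]$ with the same first $d$ moments and with $\pi_1\{-d^{-2}\}\ge1/3$.

**Proof of Theorem 2, part 1.** Consider any sequence of models in the stated sets.

*Step 1: reduction to one contrast.* By Lemma 3, there is $\mathbf c\in\mathcal G$ such that $f=\mathbf c^\top\boldsymbol\lambda$ satisfies $\int_0^1\eta_{\mathbf c}f_+^2\gtrsim n^{-2\kappa}\ell^4$. Note that $|f|\le kL$.

For each power of two $\delta\in[1/(2n),1/2]$, let $\tau_\delta$ be the last grid point in $[0,1]$ at which $\eta_{\mathbf c}\ge\delta$, or $0$ if there is none. As $\eta_{\mathbf c}$ is non-increasing,
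$$\int_0^1\eta_{\mathbf c}f_+^2\le O(1/n)+2\sum_\delta\delta\int_0^{\tau_\delta}f_+^2 .$$
The sum has $O(\ell)$ terms. So for some $\delta$, with $\tau=\tau_\delta$ and $y=n\delta/2$,
$$y\int_0^\tau f_+^2\gtrsim n^{1-2\kappa}\ell^3.\tag{4}$$
In particular $y\to\infty$. By Chebyshev's inequality, the event $\Omega=\{Y_j(\tau)\ge y\text{ whenever }c_j\ne0\}$ has probability tending to one.

Put $g_j=(yc_j/Y_j)\mathbb 1\{Y_j\ge y\}$. Then $|g_j|\le1$ and $\sum_jg_j^2Y_j\lambda_j\le kLy$ on $[0,1]$. On $\Omega$, for $B\subseteq(0,\tau]$ and $|\theta|\le1/2$,
$$U_B(\theta y\mathbf c)=\exp\Big(\theta y\int_Bf\Big)\,\mathcal E_B(\theta\mathbf g).\tag{5}$$

Blocks require the integer vector $\lfloor\theta y\mathbf c\rfloor$. On $\Omega$ and for large $n$, this rounding preserves the indicator. It multiplies the factor of an event in a group with $c_j\ne0$ by at least $1-2/Y_j\ge e^{-4/Y_j}$, and leaves the other factors unchanged. The values of $Y_j$ at the events of group $j$ are distinct. So rounding costs at most $4k(1+\ell)$ in total on the logarithmic scale.

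*Step 2: the case $\kappa=s/(2s+1)$.* Let $m=\lceil n^{1/(2s+1)}\rceil$, so that the right side of (4) has order $m\ell^3$. Splitting the values of $f_+$ dyadically gives $z\in[1/n,kL]$ with
$$yz^2\,|\{t\in(0,\tau]:f(t)\ge3z\}|\gtrsim m\ell^2 .$$
As $y\le n$, this forces $z\gtrsim\ell\sqrt{m/n}\ge\ell m^{-s}$. For large $n$, the piecewise Taylor polynomial $\tilde f$ of degree less than $\bar s$ on $m$ equal pieces therefore satisfies $|f-\tilde f|\le z$.

Within $(0,\tau]$, the set $\{\tilde f\ge2z\}$ is a union of $O(m)$ intervals. It contains $\{f\ge3z\}$ and is contained in $\{f\ge z\}$. Round its intervals inwards to the grid, which loses length $O(m/n)$. The resulting set $\mathcal T$ satisfies $S:=yz^2|\mathcal T|\gtrsim m\ell^2$.

Take $\theta=z/\sqrt\ell$. On each interval $B$ of $\mathcal T$, use a block with one bin and both vectors equal to $\lfloor\theta y\mathbf c\rfloor$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
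$$\sum_B\log\mathcal E_B(\theta\mathbf g)\ge\theta\sum_j\int_{\mathcal T}g_j\,dM_j-\theta^2\sum_j\int_{\mathcal T}g_j^2\,dN_j.$$
The first term is centred with variance at most $kLS/\ell$. The subtracted term has mean at most $kLS/\ell$. Also $\theta y\int_{\mathcal T}f\ge S/\sqrt\ell$. By (5),
$$\Psi_n\ge(1-o_P(1))\,S/\sqrt\ell-O(m\ell).$$
As $S/\sqrt\ell\gtrsim m\ell^{3/2}$, this exceeds $\log(n/\alpha)$ with probability tending to one.

*Step 3: equality type.* Now $\pm\mathbf c\in\mathcal N^\circ$. Let $m$ be the least multiple of $2\bar s$ above $n^{2/(4s+1)}$. Then $m\le n^2$ eventually, and the right side of (4) has order $\sqrt m\,\ell^3$. Cut $(0,\tau]$ into $m$ bins $B$ of length $h$, and let $f_B$ be the average of $f$ on $B$.

We first compare $f$ with these averages, as in Arias-Castro, Pelletier and Saligrama (2018). Group the bins into runs of $2\bar s$. In every second bin of a run, pick a point where $f=f_B$. These $\bar s$ points are at least $h$ apart. Lagrange interpolation of the Taylor polynomial of $f$ at them gives $\sup|f|\lesssim\max_B|f_B|+h^s$ on the run. Hence
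$$\int_0^\tau f^2\lesssim h\sum_Bf_B^2+m^{-2s}.$$
Since $ym^{-2s}\le\sqrt m$, (4) yields $S:=yh\sum_Bf_B^2\gtrsim\sqrt m\,\ell^3$.

Define $\theta>0$ by $\theta^2yhS=\ell^{5/2}$, and put $x_B=\theta yhf_B$ and $w=kL\theta^2yh$. Using $S\lesssim yhm$ for the last bound, we get
$$\sum_Bx_B^2=\ell^{5/2},\qquad w\lesssim(m\ell)^{-1/2},\qquad\theta^2\lesssim m\ell^{5/2}/S^2\to0 .$$
Let $F_B^\pm=\frac12(\mathcal E_B(\theta\mathbf g)\pm\mathcal E_B(-\theta\mathbf g))$. On $\Omega$, (5) gives
$$\tfrac12\big(U_B(\theta y\mathbf c)+U_B(-\theta y\mathbf c)\big)=\cosh(x_B)\,\Theta_B,\qquad\Theta_B:=F_B^++\tanh(x_B)F_B^-.$$

As processes on $B$, the martingales $F^+$ and $F^-$ start at $1$ and $0$ and satisfy $dF^\pm=\theta F_-^\mp\sum_jg_j\,dM_j$. Condition on the past at the left endpoint of $B$. The martingale isometry and Gronwall's inequality give $\mathbb E[(F^+)^2+(F^-)^2]\le e^w$ throughout $B$. Two further uses of the isometry give $\mathbb E(F^-)^2\le we^w$ and $\mathbb E(F^+-1)^2\le w^2e^w$.

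Thus $\Theta_B$ has conditional mean 1 and conditional variance at most $2e^w(w^2+wx_B^2)$. So $\prod_B\Theta_B$ has mean 1, and its second moment is at most
$$\exp\big(2e^w(mw^2+w\ell^{5/2})\big)\to1.$$
It therefore tends to 1 in probability.

The function $u\mapsto\log\cosh\sqrt u$ is concave and vanishes at $0$, so $\prod_B\cosh x_B\ge\cosh(\ell^{5/4})$. The single block $((0,\tau],m,\lfloor\theta y\mathbf c\rfloor,\lfloor-\theta y\mathbf c\rfloor)$ now gives $\Psi_n\ge\ell^{5/4}-O_P(\ell)$, which suffices. ∎

**Proof of Theorem 2, part 2.** We use Ingster's random signs, and the moment matching method of Lepski, Nemirovski and Spokoiny (1999) and Juditsky and Nemirovski (2002).

If $\mathbf C$ is of equality type, let $A=[k]$, $\boldsymbol\mu^0=(L/2)\mathbf 1$ and $\mathbf v=\mathbf e_{j_0}$, where some $\mathbf e_{j_0}-\mathbf e_{l_0}\neq\mathbf 0$ lies in the row space. Otherwise take $A$ and $\boldsymbol\mu^0$ from Lemma 4, and let $\mathbf v=\mathbf 1$. The groups are equally likely. Censoring is uniform on $(1,2)$ for groups in $A$, and uniform on $(0,1/2)$ for the others.

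Cut $(1/2,1]$ into $m$ equal bins. Fix a smooth non-zero function $\omega\ge0$ with compact support in $(0,1)$, and let $\omega_B$ be $\epsilon m^{-s}\omega$ rescaled in time to the bin $B$. For $\boldsymbol\vartheta\in[-1,1]^m$, set
$$\lambda_j=\mu_j^0+v_j\sum_B\vartheta_B\omega_B\quad(j\in A),\qquad\lambda_j=\mu_j^0+v_j\sum_B(\vartheta_B)_+\omega_B\quad(j\notin A).$$
For a small fixed $\epsilon$, all these models lie in $\mathcal P(s,L)$, and $\eta_j\ge e^{-L}/k$ on $[0,1]$ for $j\in A$.

For each $j\in A$, take $n$ independent Poisson processes on $[0,2]$ with intensity $\lambda_j$. Using their first points as survival times, we can generate the sample by a randomisation that does not involve $\boldsymbol\vartheta$. So it suffices to bound total variation distances in this Poisson experiment. There the bins are independent. Within one bin, the likelihood ratios $\mathcal L_x$ of $\vartheta_B=x$ against $\vartheta_B=0$ satisfy
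$$\mathbb E_0[\mathcal L_x\mathcal L_{x'}]=e^{xx'\sigma^2},\qquad\sigma^2=n\sum_{j\in A}\frac{v_j^2}{\mu_j^0}\int\omega_B^2\lesssim\epsilon^2nm^{-2s-1}.\tag{6}$$

*Equality type.* Take $m=\lceil n^{2/(4s+1)}\ell^{1/s}\rceil$. The model $\boldsymbol\vartheta=\mathbf 0$ is null, and each $\boldsymbol\vartheta\in\{\pm1\}^m$ has $\rho\gtrsim m^{-s}\gtrsim n^{-\kappa}/\ell$. By (6), the $\chi^2$-divergence of their uniform mixture from the null is
$$\cosh(\sigma^2)^m-1\le e^{m\sigma^4/2}-1\to0.$$

*Other matrices.* Take $m=\lceil n^{1/(2s+1)}\rceil$ and $d=\lceil\ell\rceil$, with $\epsilon$ small enough that $\sigma\le1$. Draw the $\vartheta_B$ independently from $\pi_0$ or from $\pi_1$ of Lemma 5.

Under $\pi_0$ the null holds. Under $\pi_1$, with probability tending to one, at least $m/4$ coordinates equal $-d^{-2}$. Lemma 4 then gives $\rho\gtrsim m^{-s}d^{-2}\gtrsim n^{-\kappa}\ell^{-2}$. By (6),
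$$\mathbb E_0\Big(\int\mathcal L_x\,d(\pi_1-\pi_0)\Big)^2=\sum_{p>d}\frac{\sigma^{2p}}{p!}\Big(\int x^p\,d(\pi_1-\pi_0)\Big)^2\le\frac4{d!}.$$
So the total variation distance between the two mixtures is at most $m/\sqrt{d!}\to0$.

In both cases the average power of a level-$\alpha$ test is at most $\alpha+o(1)$, and the prior gives mass tending to one to the stated set of alternatives. ∎

It remains to prove the three lemmas.

**Proof of Lemma 3.** The intersection of $\mathcal N^\circ$ with each closed orthant is a finitely generated cone. Let $\mathcal G$ collect normalised generators of all these cones.

Denote the minimum by $\varrho^2$, let $\boldsymbol\mu$ attain it, and put $z_j=\eta_j(\lambda_j-\mu_j)$. As in Lemma 2, $\mathbf z\in\mathcal N^\circ$ and $\mathbf z^\top\boldsymbol\mu=0$. Hence $\mathbf z^\top\boldsymbol\lambda=\varrho^2$. Also $|z_j|\le\varrho\sqrt{\eta_j}$.

Write $\mathbf z=\sum u_{\mathbf c}\mathbf c$ with $u_{\mathbf c}\ge0$, using generators from one orthant. There is no cancellation, so $u_{\mathbf c}|c_j|\le|z_j|$ for every $j$. This gives $u_{\mathbf c}\lesssim\varrho\sqrt{\eta_{\mathbf c}}$. Therefore
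$$\varrho^2\lesssim\varrho\sum_{\mathbf c}\sqrt{\eta_{\mathbf c}}\,(\mathbf c^\top\boldsymbol\lambda)_+,$$
which implies the claim.

For equality type, $\ker\mathbf C$ consists of the vectors that are constant on the classes of a partition of $[k]$. On each class, set $\boldsymbol\mu$ equal to $\lambda_l$, where $l$ maximises $\eta_l$ in the class. This proves the bound with $\mathcal G=\{\mathbf e_j-\mathbf e_l:j\ne l\text{ in the same class}\}$. ∎

**Proof of Lemma 4.** The row space is spanned by its non-zero vectors of minimal support, and each of them sums to zero. As $\mathbf C$ is not of equality type, one such vector $\mathbf c$ has at least three non-zero entries. After a change of sign, two of them are positive. Let $c_l$ be one of these, and put $A=\operatorname{supp}(\mathbf c)\setminus\{l\}$.

By minimality, no non-zero vector of the row space is supported in $A$. So $\ker\mathbf C$ projects onto $\mathbb R^A$. Since $\mathbf 1$ is interior to $\mathcal N$ within $\ker\mathbf C$, the point $\mathbf 1_A$ is interior to $\mathcal N_A$.

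Every $\boldsymbol\mu\in\mathcal N$ satisfies $\mathbf c_A^\top\boldsymbol\mu_A=-c_l\mu_l\le0$. As $\mathbf c_A$ has a positive entry, some strictly positive vector lies outside $\mathcal N_A$. The segment joining it to $\mathbf 1_A$ contains a boundary point $\boldsymbol\mu_A^0$ of $\mathcal N_A$, which is strictly positive. Lift it to $\boldsymbol\mu^0\in\mathcal N$ and rescale so that all entries are at most $L/2$.

A supporting unit vector $\mathbf z$ at $\boldsymbol\mu_A^0$ satisfies $\mathbf z^\top\mathbf x\le0$ on $\mathcal N_A$, $\mathbf z^\top\boldsymbol\mu_A^0=0$ and $\mathbf z^\top\mathbf 1_A<0$. The distance in the lemma is therefore at least $x|\mathbf z^\top\mathbf 1_A|$. ∎

**Proof of Lemma 5.** Let $x_p=(1-\cos(p\pi/d))/2$ for $p=0,\dots,d$. Let $a_p$ be the values at $-d^{-2}$ of the Lagrange basis polynomials for these nodes. Then $\sum_pa_p=1$, and $a_p$ has sign $(-1)^p$. Interpolating the Chebyshev polynomial $x\mapsto\mathsf T_d(1-2x)$ gives
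$$\sum_p|a_p|=\mathsf T_d(1+2d^{-2})\le\mathsf T_d(\cosh(2/d))=\cosh2<4.$$
The measures $\sum_p(a_p)_+\delta_{x_p}$ and $\delta_{-d^{-2}}+\sum_p(a_p)_-\delta_{x_p}$ agree on polynomials of degree at most $d$. Their common mass is less than $5/2$. Normalising them gives $\pi_0$ and $\pi_1$. ∎

### A.4 Proofs of Section 4

Let $\mathcal I_0\subseteq[b]$ index the true hypotheses, and assume it is non-empty. Let $F$ be the joint distribution function of $(R_i+\xi_i/d_n)_{i\in\mathcal I_0}$. Let $\widetilde F$ be that of $(\widetilde R_i)_{i\in\mathcal I_0}$ given the data.

**Lemma 6.** There is a numerical constant $c_1$ such that, with probability at least $1-98n^{-1/6}$,
$$\sup_{\mathbf x}|F(\mathbf x)-\widetilde F(\mathbf x)|\le\delta_n:=c_1b^5k^2n^{-1/7}.$$

**Proof of Theorem 3.** The marginals $F_i$ are continuous, so the variables $p_i=1-F_i(R_i+\xi_i/d_n)$ are uniform. Hence the distribution function $\Gamma$ of $p_*=\min_{i\in\mathcal I_0}p_i$ is $b$-Lipschitz. For deterministic $\mathbf x$,
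$$1-F(\mathbf x)=P\big(p_i\le1-F_i(x_i)\text{ for some }i\in\mathcal I_0\big).$$
On the event of Lemma 6, we have $|1-F_i(\widehat q_i)-\widehat\beta|\le\delta_n$ for all $i\in\mathcal I_0$. Therefore
$$\Gamma(\widehat\beta-\delta_n)\le1-F\big((\widehat q_i)_{i\in\mathcal I_0}\big)\le\alpha'+\delta_n.$$
If in addition $R_i>\widehat q_i$ for some $i\in\mathcal I_0$, then $p_*\le\widehat\beta+\delta_n$, because $\xi_i\ge0$. It follows that $\Gamma(p_*)\le\alpha'+(2b+1)\delta_n$. Since $\Gamma(p_*)$ is uniform, the error probability is at most
$$\alpha'+(2b+1)\delta_n+98n^{-1/6}.\qquad∎$$

**Proof of Lemma 6.** The vectors $\mathbf z_r=(\zeta_{ri})_{i\in\mathcal I_0}$ lie in a Euclidean space of dimension at most $bd_n$ and satisfy $|\mathbf z_r|^2\le bk/n$. Put
$$\mathbf S=\sum_r\mathbf z_r,\qquad\mathbf V=\sum_r\mathbf z_r\mathbf z_r^\top,\qquad\boldsymbol\Sigma=\mathbb E\mathbf V.$$

*Step 1: concentration of $\mathbf V$.* If two integer vectors differ by one in a single coordinate, their matrices $\bar{\mathbf Q}_i$ differ by at most $3/m_n$ in operator norm. Indeed, $\chi$ changes by at most $1/m_n$, and there are three cases.

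- If the two values are $m_n$ and $m_n+1$, both matrices have norm at most $1/m_n$.
- If both values are at most $m_n$, only $\chi$ changes.
- If both exceed $m_n$, injectivity on $\ker\mathbf C_i$ is unaffected. The two images of $\ker\mathbf C_i$ are mapped onto each other by diagonal matrices within $1/m_n$ of the identity. So their projectors differ by at most $2/m_n$.

Replacing one observation changes each $\mathbf Y(t)$ by at most two such steps. Every other $\mathbf z_r$ then changes by at most $6\sqrt{bk/n}/m_n$. So $\mathbf V$ changes by at most $14bk/m_n$ in Frobenius norm. The Efron–Stein inequality gives
$$\mathbb E\|\mathbf V-\boldsymbol\Sigma\|_F^2\le98b^2k^2n^{-1/2}.$$
With $\epsilon=bkn^{-1/6}$, the event $\Omega=\{\|\mathbf V-\boldsymbol\Sigma\|_F\le\epsilon\}$ thus has probability at least $1-98n^{-1/6}$.

*Step 2: Gaussian comparison.* We use Lindeberg's method with a stopped quadratic variation, a standard device for martingales (see Cattaneo, Masini and Underwood, 2022).

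For $i\in\mathcal I_0$ we have $\bar{\mathbf Q}_i(\mathbf Y)\operatorname{Diag}(\mathbf Y)\,d\boldsymbol\Lambda=\mathbf 0$. Hence $t\mapsto\sum_{T_r\le t}\mathbf z_r$ is a stochastic integral with respect to $\mathbf M$, and is a bounded martingale. Relabel the $\mathbf z_r$ in the order of the event times, padding with zeros. By optional stopping, they are martingale differences.

Define
$$\mathbf z_r'=\mathbf z_r\,\mathbb 1\Big\{\sum_{l<r}\mathbf z_l\mathbf z_l^\top\preceq\boldsymbol\Sigma+\epsilon\mathbf I\Big\},\qquad\mathbf S_r'=\sum_{l\le r}\mathbf z_l',\qquad\mathbf A_r=\boldsymbol\Sigma+2\epsilon\mathbf I-\sum_{l\le r}\mathbf z_l'\mathbf z_l'^\top.$$
The $\mathbf z'_r$ are martingale differences, and $\mathbf A_r\succeq0$ because $|\mathbf z_r|^2\le\epsilon$.

Let $f$ take values in $[0,1]$, with second and third derivatives bounded in operator norm by $f_2$ and $f_3$. Put $u(\mathbf x,\mathbf A)=\mathbb Ef(\mathbf x+\mathbf A^{1/2}\mathbf G)$, with $\mathbf G$ standard normal. For a standard normal scalar $g$, we have $u(\mathbf x,\mathbf A+\mathbf z\mathbf z^\top)=\mathbb Eu(\mathbf x+g\mathbf z,\mathbf A)$. Taylor expansion of $u(\cdot,\mathbf A)$ and of its gradient at $\mathbf x$ therefore gives
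$$\big|u(\mathbf x+\mathbf z,\mathbf A)-u(\mathbf x,\mathbf A+\mathbf z\mathbf z^\top)-\mathbf z^\top\nabla u(\mathbf x,\mathbf A+\mathbf z\mathbf z^\top)\big|\le\Big(\tfrac16+\tfrac16\mathbb E|g|^3+\tfrac12\Big)f_3|\mathbf z|^3\le f_3|\mathbf z|^3.$$
Apply this with $(\mathbf x,\mathbf z,\mathbf A)=(\mathbf S_{r-1}',\mathbf z_r',\mathbf A_r)$. The gradient is then evaluated at $(\mathbf S'_{r-1},\mathbf A_{r-1})$, so its term has mean zero. Summing over $r$,
$$|\mathbb Eu(\mathbf S_n',\mathbf A_n)-u(\mathbf 0,\mathbf A_0)|\le f_3(bk)^{3/2}n^{-1/2}.$$

On $\Omega$ we have $\mathbf S_n'=\mathbf S$, $\mathbf A_0=\mathbf V+\mathbf A_n$ and $\mathbf A_n\preceq3\epsilon\mathbf I$. Adding $\mathbf A_n$ to the second argument of $u$ changes it by at most $f_2\operatorname{tr}(\mathbf A_n)/2$. Hence, on $\Omega$,
$$|\mathbb Ef(\mathbf S)-u(\mathbf 0,\mathbf V)|\le98n^{-1/6}+3f_2bd_n\epsilon+f_3(bk)^{3/2}n^{-1/2}.$$

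Finally, take
$$f(\mathbf w)=\prod_{i\in\mathcal I_0}P\big((1+|w_i|^2)^{1/2}+\xi_i/d_n\le x_i\big).$$
Then $\mathbb Ef(\mathbf S)=F(\mathbf x)$ and $u(\mathbf 0,\mathbf V)=\widetilde F(\mathbf x)$. The Beta$(4,4)$ distribution function and the map $w\mapsto(1+|w|^2)^{1/2}$ have derivatives of orders one to three bounded by numerical constants. So $f_2=O(b^2d_n^2)$ and $f_3=O(b^3d_n^3)$, uniformly in $\mathbf x$. Since $d_n^3n^{-1/6}=O(n^{-1/7})$, the lemma follows. ∎

**Proof of Proposition 2.** We put the DFR statistics on the scale $(1+\Upsilon)^{1/2}$, which does not change their decisions. Let
$$\phi_{ri}=\Delta_r\Phi\big(T_r,X_r,\mathbf Q_i(\boldsymbol\eta(T_r))\big).$$
Let $\widehat\phi_{ri}$ denote either $\Delta_r\Phi(T_r,X_r,\mathbf Q_i(\mathbf Y(T_r)))$ or $\sqrt n\,\zeta_{ri}$.

Almost surely, $\mathbf Y(T_1)/n\to\boldsymbol\eta(T_1)$, $\eta_{X_1}(T_1)>0$, and $Y_j(T_1)=0$ whenever $\eta_j(T_1)=0$. So the taper eventually has no effect on $\zeta_{1i}$. The map $\mathbf Q_i$ is invariant under scaling and continuous on vectors with a given support. By bounded convergence and exchangeability, in both cases and for all $i\in[b]$,
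$$\mathbb E\,\frac1n\sum_r\|\widehat\phi_{ri}-\phi_{ri}\|^2\to0.\tag{7}$$

*Critical values.* For normal or Rademacher weights, and conditionally on almost every data sequence, $n^{-1/2}\sum_rW_r(\phi_{ri})_{i\in[b]}$ converges in law to the same centred Gaussian element $(G_i)_{i\in[b]}$ of $\mathcal H^b$. For finite-dimensional projections this is Lindeberg's theorem. The conditional second moment of the remainder is controlled by the strong law.

By (7) and $M\to\infty$, both bootstrap laws converge weakly, in probability, to the law of $(\bar R_i)_{i\in[b]}$, where $\bar R_i=(1+\|G_i\|^2)^{1/2}$. By Condition 1, each $\|G_i\|^2$ is a non-zero weighted sum of independent $\chi_1^2$ variables. So each marginal distribution function $\bar F_i$ is continuous, and strictly increasing on $[1,\infty)$.

The variable $\min_i(1-\bar F_i(\bar R_i))$ is a continuous function on the support of $(G_i)$. This support is a linear space, on which the function takes every value in $(0,1]$. Its distribution function $\bar\Gamma$, which is $b$-Lipschitz, is therefore strictly increasing on $[0,1]$.

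For each $\beta\in(0,1)$, the marginal bootstrap quantiles converge to $\bar F_i^{-1}(1-\beta)$, and the joint exceedance probability converges to $\bar\Gamma(\beta)$. By monotonicity in $\beta$, the critical values of both procedures converge in probability to $q_i=\bar F_i^{-1}(1-\bar\Gamma^{-1}(\alpha))$.

*Statistics.* Suppose $I(P,\mathbf C_i)=0$. By Proposition 1, we may assume that $H_0(\mathbf C_i)$ holds. Both versions of $n^{-1/2}\sum_r\widehat\phi_{ri}$ are then terminal values of martingales whose jumps are the summands. By (7), their difference tends to zero in $L^2$. By Lemma 6, $R_i$ converges in law to $\bar R_i$, which has no atom at $q_i$. So the two decisions agree with probability tending to one. ∎

### A.5 Proofs of Section 5

**Proof of Theorem 4.** By Theorem 1, Step 2 of Algorithm 1 rejects a true hypothesis with probability at most $\alpha/n$. By Theorem 3, Step 3 does so with probability at most $\alpha-\alpha/n$. This proves part 1.

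For part 2, $n^{-1}\log(n/\alpha)$ tends to $0$ or to $a$, while $\Psi_n(\mathbf C)/n\to I(P,\mathbf C)$ by Theorem 1. The converse statements follow from Proposition 1. Part 3 follows from Theorem 2.

For part 4, fix $i\in[b]$. If $I(P,\mathbf C_i)>0$, Algorithm 1 rejects $H_0(\mathbf C_i)$ with probability tending to one. Otherwise Proposition 2 applies, since $\alpha'\to\alpha$. So the conditional probability, given the data, that the DFR procedure makes a rejection which Algorithm 1 does not make tends to zero in $P$-probability. This convergence carries over to any contiguous sequence, and bounded convergence completes the proof. ∎
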